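\documentclass[onecolumn,aps,pre]{revtex4-1}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\B}{{\bf B}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Limits of precision for nonlinear single-time fits of the diffusion constant of a Brownian trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best weighted average of $N$ square displacements of a $d$-dimensional Brownian trajectory estimates the diffusion constant with relative variance $4/(d\ln N)$. We ask whether nonlinear functions of the individual positions can do better. We prove an entropy inequality for arbitrary sums of such functions, with no assumption on their smoothness, moments or bias. It shows that the weight $t^{-2}$ is optimal among all of them, with the exact constant, both for local minimax risk under any monotone loss and for the exponent of the error probability. The logarithmic rate also binds every convex single-time fit. If many sums are stored and then combined freely, the best mean square error is of order $1/(\ln N+b)$, where $b$ is the capacity of the store.
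\end{abstract}

\maketitle

A particle tracking experiment often has to infer a diffusion constant from a single record of positions \cite{saxton}. One can work with increments, which involve two times, or fit each position to the law expected at its own time. For $N$ equally spaced observations, methods of the first kind reach a variance of order $1/N$ \cite{berglund,mb}. The theory of the second kind has concentrated on weighted averages of the square displacement.

Boyer, Dean, Mej\'{\i}a-Monasterio and Oshanin \cite{source} showed that, among the weights $(t_0+t)^{-\mu}$, only $\mu=2$ gives an ergodic estimator, meaning one that converges to the true value. Its relative variance is asymptotically $4/(d\ln N)$, and no other weight improves on this. They later found the exact weights for arbitrary observation times \cite{jstat}, and treated fractional Brownian motion \cite{fbm} and disordered media \cite{epj}. All these results concern functionals that are quadratic in the position. This leaves a question open: is the logarithm caused by the choice of the square, or by the use of single-time data?

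Related bounds exist in other settings. Kessler, Schick and Wefelmeyer \cite{ksw} found the efficiency bound for a stationary Markov chain with a parametric marginal law. It applies to estimators that are assumed to stay regular when the transition law is perturbed. Cram\'er--Rao bounds for histograms and time averages are studied in \cite{smiga,odajima}, and bounds on statistical information by a number of transmitted bits in \cite{barnes,hadar}. Variance bounds do not settle our question, since an estimator of infinite variance can be very accurate with probability close to one.

Here we show that the logarithm is due to the use of single-time data. The main result is a finite-sample inequality (Theorem~\ref{t1}). It extends the optimality found in \cite{source} from quadratic sums and their variance to all measurable sums and all monotone losses (Theorem~\ref{t2}). We then treat estimators defined by a convex criterion (Theorem~\ref{t3}), and determine how much memory is needed to beat the logarithm (Theorem~\ref{t4}).

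Let $\B_t$ be a $d$-dimensional Brownian motion with $\B_0={\bf 0}$ and $\E_D\{\B_t^2\}=2dDt$. We denote its law by $P_D$. It is observed at times $0<t_1<\dots<t_N=T$, and we put $t_0=0$ and $L=\ln(T/t_1)$. A {\em single-time sum} is a statistic
\begin{equation}\label{sum}
S=\sum_{j=1}^N f_j(\B_{t_j}),
\end{equation}
where the $f_j:\mathbb R^d\to\mathbb R^m$ are arbitrary Borel functions. They may depend on $N$, as may $m$, but not on the unknown $D$. A {\em record} of $S$ is a reading at finite resolution,
\begin{equation}\label{record}
Y=S+V \pmod 1 ,\qquad b=\int_{\mathbb T^m}g\ln g<\infty .
\end{equation}
Here $V$ is independent of the trajectory and has a density $g$, not depending on $D$, on the unit torus $\mathbb T^m$. We call $b\ge0$ the {\em capacity} of the record.

Two comments explain this definition. First, $b$ measures storage in natural units. Suppose that the $i$th component of a sum takes one of $M_i$ consecutive integer values. Dividing it by $M_i$ and taking $V_i$ uniform on $[0,1/M_i)$ gives a record that determines the sum exactly, with $b=\sum_i\ln M_i$. Second, some restriction is unavoidable if arbitrary functions of $S$ are allowed, because one real sum can hold all the rounded positions in separate blocks of digits. No restriction will be needed when $S$ itself is the estimator.

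We write $\KL$ for relative entropy and $P^Y$ for the law of $Y$ under $P$.

\begin{theorem}\label{t1}
For all observation times, every record of capacity $b$, and all $D,r>0$,
\begin{equation}\label{main}
\KL\big(P^Y_{rD}\,\|\,P^Y_D\big)\le\frac d2\,(r-1-\ln r)+\frac{(r-1)^2}{4r}\left(\frac d2\ln\frac T{t_1}+b\right).
\end{equation}
\end{theorem}

The number of observations does not enter the bound. To prove it, set $s=\ln(t/t_1)$, $s_j=\ln(t_j/t_1)$ and $X_s=\B_t/\sqrt{2t}$. Let $\Pi_{v,\kappa}$ be the law on $[0,L]$ of the stationary Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
dX_s=-\frac{\kappa}{2v}X_s\,ds+\sqrt\kappa\,dW_s ,
\end{equation}
where $W$ is a standard Wiener process. Its marginal is the centred Gaussian density $\gamma_v$ with variance $v$ per coordinate, and $\kappa$ sets its speed. Comparison of covariances gives $P_D=\Pi_{D,D}$. From now on we regard $f_j$ as a function of $X_{s_j}$. Theorem~\ref{t1} is the case $v=\kappa=rD$, $v'=\kappa'=D$ of the next lemma.

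\begin{lemma}\label{l1}
For every record of capacity $b$,
\begin{equation}\label{two}
\KL\big(\Pi^Y_{v,\kappa}\,\|\,\Pi^Y_{v',\kappa'}\big)\le\frac d2\Big(\frac v{v'}-1-\ln\frac v{v'}\Big)+\frac{\kappa' dL\,(v-v')^2}{8vv'^2}+\frac{(\kappa-\kappa')^2}{4\kappa\kappa'}\,b .
\end{equation}
\end{lemma}

Differentiating the relative entropy of two Fokker--Planck solutions with different diffusivities is the method of Bogachev, R\"ockner and Shaposhnikov \cite{brs}. What we add is that updating a sum erases no information, so that the error term of that method is paid for by $b$.

\medskip
\pf We may assume that the $f_j$ are smooth with compact support and that $g$ is smooth and positive. Indeed, Borel functions are almost-everywhere limits of such $f_j$, and smoothing $g$ by the heat kernel of the torus does not increase $b$. The approximating records converge in law, and relative entropy is lower semicontinuous.

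Let $Y_s=V+\sum_{j:\,s_j\le s}f_j(X_{s_j})$ modulo 1. Write the joint density of $(X_s,Y_s)$ under $\Pi_{v,\kappa}$ as $u=\gamma_v(x)\rho(s,x,y)$. Before the first observation, $\rho=g(y)$. At time $s_j$ the function $\rho(x,y)$ is replaced by $\rho(x,y-f_j(x))$. Between observations,
\begin{equation}\label{fp}
\partial_s u=\frac\kappa2\,\nabla\cdot(uA),\qquad A=\nabla\ln\rho ,
\end{equation}
where $\nabla$ acts on $x$. By Mehler's formula this evolution averages $\rho$ against a Gaussian kernel. Hence $\min g\le\rho\le\max g$, the derivatives of $\rho$ in $x$ and $y$ are bounded, and $\partial_s\rho$ grows at most linearly in $x$. This justifies the differentiations and integrations by parts below. Define $u',\rho',A'$ in the same way under $\Pi_{v',\kappa'}$. Integrals are over $x$ and $y$.

The quantities $\mathcal E=\int u\ln\rho$ and $\mathcal R=\int u\ln(u/u')$ do not change at observation times, since translations in $y$ preserve volume. The first is a relative entropy, so it is nonnegative. It starts at $b$ and obeys $\dot{\mathcal E}=-(\kappa/2)\int u|A|^2$. Therefore
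\begin{equation}\label{budget}
\int_0^L ds\int u|A|^2\le\frac{2b}\kappa .
\end{equation}

Next put $G=\nabla\ln(u/u')=A-A'+\beta x$, with $\beta=1/v'-1/v$. Equation~(\ref{fp}) gives
\begin{align}
\dot{\mathcal R}&=\frac12\int u\,G\cdot(\kappa'A'-\kappa A)
=\frac12\int u\,G\cdot\big[(\kappa'-\kappa)A+\kappa'\beta x-\kappa'G\big]\nonumber\\
&\le\frac1{8\kappa'}\int u\,\big|(\kappa'-\kappa)A+\kappa'\beta x\big|^2 .
\end{align}
The cross term vanishes, because $\int\rho\,dy=1$ implies $\int uA\,dy=0$. Thus
\[
\dot{\mathcal R}\le\frac{(\kappa-\kappa')^2}{8\kappa'}\int u|A|^2+\frac{\kappa'\beta^2dv}8 .
\]
Initially $\mathcal R=\KL(\gamma_v\|\gamma_{v'})$, which is the first term in Eq.~(\ref{two}). Integrate in $s$ and use Eq.~(\ref{budget}). Discarding $X_L$ can only decrease the relative entropy. \eop

By lower semicontinuity, Eq.~(\ref{main}) also holds with $S=\int_{t_1}^Tf(t,\B_t)\,dt$ for continuous $f$. It remains true when the positions carry additive localization errors that are independent of $\B$ and have a law not depending on $D$. To see this, condition on the errors and use the convexity of relative entropy.

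For the rest of the paper let $t_j=j\Delta$, so that $L=\ln N$, and put
\[
\sigma=\frac2{\sqrt{d\ln N}},\qquad D_h=D(1+h\sigma).
\]
Our benchmark is the following version of the estimator of \cite{source}:
\begin{equation}\label{star}
D_*=\frac1{2d\Delta\Omega_N}\sum_{j=1}^N\frac{\B_{t_j}^2-\B_{t_{j-1}}^2}{j},\qquad\Omega_N=\sum_{j=1}^N\frac1j .
\end{equation}
It is a single-time sum, in which $\B_{t_j}^2$ has weight proportional to $1/[j(j+1)]$ for $j<N$. Below, $Z$ is a standard normal variable, and ergodic means convergent in probability to $D$ under every $P_D$.

\begin{theorem}\label{t2}
Suppose that the estimators $\hat D=\hat D_N$ are either

{\rm (a)} arbitrary real single-time sums, or

{\rm (b)} arbitrary Borel functions of records of capacity $b=o(\ln N)$.

\noindent Then, for every $D>0$ and every nondecreasing $\ell:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{lam}
\lim_{H\to\infty}\liminf_{N\to\infty}\sup_{|h|\le H}\E_{D_h}\,\ell\!\left(\frac{|\hat D-D_h|}{\sigma D}\right)\ge\E\,\ell(|Z|).
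\end{equation}
If $\hat D$ is ergodic, then for every $D,\varepsilon>0$,
\begin{equation}\label{ld}
\liminf_{N\to\infty}\frac{\ln P_D\big(|\hat D/D-1|>\varepsilon\big)}{\ln N}\ge-\frac{d\,\varepsilon^2}{8(1+\varepsilon)} .
\end{equation}
The estimator $D_*$ attains equality in Eq.~(\ref{ld}), and in Eq.~(\ref{lam}) whenever $\ell$ grows at most polynomially.
\end{theorem}

The choice $\ell(x)=x^2$ gives the constant $4/(d\ln N)$ of \cite{source}, now as a bound on all nonlinear sums, biased or not. An indicator loss shows that none of them gives asymptotically shorter confidence intervals of the form $\hat D\pm x\sigma D$ at the same locally uniform coverage. The coefficient of $\ln(T/t_1)$ in Theorem~\ref{t1} is sharp for $r>1$, since a smaller one would contradict the equality in Eq.~(\ref{ld}).

\medskip
\pf {\em The local bound in case (b).} By monotone convergence we may take $\ell$ continuous and constant beyond some point $R$. Following the idea of \cite{ksw}, we introduce auxiliary dynamics with the correct marginals: $Q_h=\Pi_{D_h,D}$. These laws have a common noise intensity, and $Q_0=P_D$. With $\mu=h\sigma/[2(1+h\sigma)]$, Girsanov's formula reads
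\begin{equation}\label{gir}
\ln\frac{dQ_h}{dQ_0}=\ln\frac{\gamma_{D_h}(X_0)}{\gamma_D(X_0)}+\frac\mu{\sqrt D}\int_0^LX_s\cdot dW_s-\frac{\mu^2}{2D}\int_0^L|X_s|^2ds ,
\end{equation}
where $W$ is the driving noise under $Q_0$. Under $Q_0$ we have $L^{-1}\int_0^L|X_s|^2ds\to dD$, and $\mu^2dL\to h^2$. By the martingale central limit theorem, the right side is $hZ_N-h^2/2+o(1)$ in probability, where $Z_N$ does not depend on $h$ and converges in law to $Z$.

Under such an expansion, the H\'ajek--Le Cam theorem \cite{vdvw} states that any statistics $\tau_N$, possibly randomized, satisfy
\begin{equation}\label{hlc}
\sup_{I\subset\mathbb R\ {\rm finite}}\ \liminf_{N\to\infty}\ \max_{h\in I}\E_{Q_h}\ell(|\tau_N-h|)\ge\E\,\ell(|Z|).
\end{equation}
We take $\tau_N=(\hat D-D)/(\sigma D)$. Lemma~\ref{l1} with $v=v'=D_h$ gives
\[
\KL\big(P^Y_{D_h}\|Q^Y_h\big)\le\frac{h^2\sigma^2b}{4(1+h\sigma)}\longrightarrow0 .
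\]
By Pinsker's inequality the two laws of $Y$ merge in total variation, although the two path laws are mutually singular for $h\ne0$. Since $\ell$ is bounded, we may replace $Q_h$ by $P_{D_h}$ in Eq.~(\ref{hlc}). This proves Eq.~(\ref{lam}).

{\em The tail bound in case (b).} We use Bahadur's argument \cite{bahadur}. Let $E=\{|\hat D/D-1|>\varepsilon\}$ and $r>1+\varepsilon$. Ergodicity gives $P_{rD}(E)\to1$. Retaining only the indicator of $E$, we obtain
\[
\KL\big(P^Y_{rD}\|P^Y_D\big)\ge P_{rD}(E)\ln\frac1{P_D(E)}-\ln2 .
\]
Apply Theorem~\ref{t1}, divide by $\ln N$, let $N\to\infty$, and then let $r\downarrow1+\varepsilon$.

{\em Case (a).} Take $Y=\hat D/L+V$ modulo 1, with $V$ uniform on $[0,L^{-2}]$. Its capacity is $2\ln\ln N$. Let $\hat D'$ be $L$ times the representative of $Y$ in $[-1/2,1/2)$. Then $\hat D'$ is of type (b), and
\begin{equation}\label{wrap}
|\hat D'-\hat D|\le 1/L=o(\sigma)\qquad\text{whenever }|\hat D|<L/2-1 .
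\end{equation}
For bounded $h$ and large $N$, it follows that
\[
\ell\!\left(\frac{|\hat D'-D_h|}{\sigma D}\right)\le\ell\!\left(\frac{|\hat D-D_h|}{\sigma D}+\frac1{L\sigma D}\right).
\]
Indeed, either Eq.~(\ref{wrap}) applies or the right side is already the maximum of $\ell$. Uniform continuity of $\ell$ now transfers Eq.~(\ref{lam}) from $\hat D'$ to $\hat D$.

If $\hat D$ is ergodic, so is $\hat D'$. For $\varepsilon'>\varepsilon$ and large $N$, the event $|\hat D'/D-1|>\varepsilon'$ implies $|\hat D/D-1|>\varepsilon$. Letting $\varepsilon'\downarrow\varepsilon$ proves Eq.~(\ref{ld}).

{\em Attainment.} For the continuous-time analogue this behaviour is known \cite{source,bryc}; we verify it for Eq.~(\ref{star}). Let $w_j$ be a random walk with standard normal steps $\xi_j$ and $w_0=0$. Then $d\Omega_ND_*/D$ is a sum of $d$ independent copies of
\[
U=\sum_{j<N}\frac{w_j^2}{j(j+1)}+\frac{w_N^2}N=\sum_{j\le N}\frac{2w_{j-1}\xi_j+\xi_j^2}j .
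\]
The second form gives $\E U=\Omega_N$ and ${\rm Var}\,U=\sum_j(4j-2)/j^2=4\Omega_N+O(1)$.

For $c<1/2$ put $\lambda=c(1-2c)\le c$. We have
\begin{gather*}
\E\big\{e^{cw_j^2/j}\,|\,w_{j-1}\big\}=(1-2c/j)^{-1/2}e^{cw_{j-1}^2/(j-2c)},\\
\frac c{j-2c}+\frac\lambda{j(j-1)}\le\frac c{j-1}\qquad(j\ge2).
\end{gather*}
Integrating out $w_N,w_{N-1},\dots$ in turn, we find
\begin{equation}\label{mgf}
\E e^{\lambda U}\le\prod_{j\le N}(1-2c/j)^{-1/2}=O(N^c).
\end{equation}
Chernoff's bound with $c=(r-1)/(4r)$ gives probability $O(N^{-d(r-1)^2/(8r)})$ to the event $D_*/D\ge r$ if $r>1$, and to the event $D_*/D\le r$ if $0<r<1$. The upper tail has the weaker exponent, so Eq.~(\ref{ld}) is attained.

Finally, $U$ is a nonnegative Gaussian quadratic form. Its eigenvalues are at most 4, because Eq.~(\ref{mgf}) is finite at $\lambda=1/8$. Its variance diverges, so its standardized cumulants of order three and higher tend to zero. Hence $(D_*/D-1)/\sigma$, whose law does not depend on $D$, converges to $Z$ with all moments. This gives equality in Eq.~(\ref{lam}). \eop

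We now consider estimators that are defined implicitly. Call $\hat D$ a {\em single-time fit} if for every $\theta>0$ there is a real single-time sum $S_\theta$ with
\begin{equation}\label{fit}
\{\hat D>\theta\}=\{S_\theta>0\}.
\end{equation}
The smallest minimizer of any criterion $\sum_j\phi_j(\B_{t_j},\theta)$ that is convex in $\theta$ has this property: take $S_\theta$ to be minus the right derivative. Least squares, least absolute deviations and Huber's criterion are examples.

Theorem~\ref{t2} does not cover fits, because the sign of $S_\theta$ may be decided on very many scales of magnitude. Call a sequence of fits {\em tame} at $D$ if there are $K_N\ge1$ with $\ln K_N=o(\ln N)$ such that, whenever $\theta_N\to D$ and $D_N\to D$, the sum $S_{\theta_N}=\sum_jf_j$ satisfies
\begin{equation}\label{tame}
P_{D_N}\big(|S_{\theta_N}|\le e^{-K_N}\big)+\sum_jP_{D_N}\big(|f_j|>e^{K_N}\big)\longrightarrow0 .
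\end{equation}
This is a weak condition. It holds with $K_N=(\ln N)^2$ if the first absolute moments of the $f_j$ and the density of $S_{\theta_N}$ are bounded by a power of $N$.

\begin{theorem}\label{t3}
{\rm (i)} Every sequence of fits that is tame at $D$ obeys the sharp bound (\ref{lam}).

{\rm (ii)} Let $N\ge N_0(d)$, $D>0$ and $e_N=D/(13\sqrt{d\ln N})$. Every single-time fit, tame or not, satisfies
\begin{equation}\label{allfits}
\max_{D'\in\{D,\,D+2e_N\}}P_{D'}\big(|\hat D-D'|\ge e_N\big)\ge\frac14 .
\end{equation}
\end{theorem}

The proof needs a version of Lemma~\ref{l1} that can be applied to each scale separately. We obtain it by comparing three speeds, using the heat-flow monotonicity technique described in \cite{bb}.

\begin{lemma}\label{l2}
Let $0<\delta\le1/2$, $\Pi_0=\Pi_{v,\kappa}$ and $\Pi_\pm=\Pi_{v,\kappa(1\pm\delta)}$. Let $S$ be a real single-time sum. For $\alpha<\beta$, $\eta>0$ and $J=[\alpha-\eta,\beta+\eta]$,
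\begin{equation}\label{three}
\Pi_0(\alpha<S<\beta)\le\Big(1+\frac{\beta-\alpha}\eta\Big)^{\delta^2/2}\big[\Pi_+(S\in J)\,\Pi_-(S\in J)\big]^{(1-\delta^2)/2}.
\end{equation}
Moreover, with $\pi_\pm=\Pi_\pm(S>0)$ and any $K\ge1$,
\begin{equation}\label{sign}
(\pi_+-\pi_-)^2\le3\delta^2\ln\frac{80K}\delta-3\ln\Pi_0\big(e^{-K}<|S|<e^K\big).
\end{equation}
\end{lemma}

\pf Take $f_j$ and $g$ smooth as in Lemma~\ref{l1}, and consider the record $Y=S/\Lambda+V$ modulo 1, with $\Lambda>0$. Define $\rho_i$ and $A_i=\nabla\ln\rho_i$ under $\Pi_i$ as before, for $i=0,+,-$. Put
\[
p=2/\delta^2,\qquad q=p/2-1,\qquad\Phi=\rho_0^p(\rho_+\rho_-)^{-q}.
\]
The integral $\int\gamma_v\Phi$ starts at $\int g^2$ and does not change at observation times.

Write $A_\pm=\bar A\pm\tilde A$ and $F=\nabla\ln\Phi=pA_0-2q\bar A$. Between observations, integration by parts in Eq.~(\ref{fp}) gives $\partial_s\int\gamma_v\Phi=-(\kappa/2)\int\gamma_v\Phi\,\mathcal Q$, where
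\begin{align*}
\mathcal Q&=F\cdot(F-2q\delta\tilde A)-p|A_0|^2+q(1+\delta)|A_+|^2+q(1-\delta)|A_-|^2\\
&=\big[\,|F|^2-p|A_0|^2+2q|\bar A|^2\big]+2q\big[\,|\tilde A|^2-\delta\tilde A\cdot(F-2\bar A)\big].
\end{align*}
Substituting $pA_0=F+2q\bar A$ and $p=2q+2$ turns the first bracket into $|F|^2/2+(q/p)|F-2\bar A|^2$. Since $q/p=q\delta^2/2$,
\begin{equation}
\mathcal Q=\tfrac12|F|^2+2q\,\big|\tilde A-\tfrac\delta2(F-2\bar A)\big|^2\ge0 .
\end{equation}
So $\int\gamma_v\Phi\le\int g^2$ at the final time. For an arc $C$ of the circle, H\"older's inequality with weights $1/p,\,q/p,\,q/p,\,1/p$ now gives
\[
\Pi_0(Y\in C)\le\Big(|C|\int g^2\Big)^{1/p}\big[\Pi_+(Y\in C)\,\Pi_-(Y\in C)\big]^{q/p}.
\]
By smoothing, this also holds for $V$ uniform on $[0,\eta/\Lambda]$, for which $\int g^2=\Lambda/\eta$.

Take $C=[\alpha/\Lambda,(\beta+\eta)/\Lambda]$. As $S$ is bounded, we can choose $\Lambda$ so large that there is no wrapping around the circle. Then $\{\alpha<S<\beta\}\subset\{Y\in C\}\subset\{S\in J\}$, which proves Eq.~(\ref{three}). The inequality passes to Borel $f_j$ under convergence in law, since the interval on the left is open and $J$ is closed.

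For Eq.~(\ref{sign}), apply Eq.~(\ref{three}) with $\alpha=e^z$, $\beta=e^{z+1}$ and $\eta=\delta^2e^z$, and integrate over $-K-1<z<K$. This range has length at most $3K$, and the prefactor is at most $(3/\delta^2)^{\delta^2/2}$. A value $S\in(e^{-K},e^K)$ lies in $(\alpha,\beta)$ for a set of $z$ of length 1. A positive value lies in $J$ for a set of $z$ of length $\ln[(e+\delta^2)/(1-\delta^2)]\le1+2\delta^2$, and a nonpositive value never does. H\"older's inequality in $z$ therefore gives
\[
\Pi_0(e^{-K}<S<e^K)\le(40K/\delta)^{\delta^2}(\pi_+\pi_-)^{(1-\delta^2)/2},
\]
where we used $3\sqrt3\,e^2<40$. Add the same estimate for $-S$. By concavity of $x\mapsto x^{1-\delta^2}$,
\[
\Pi_0(e^{-K}<|S|<e^K)\le(80K/\delta)^{\delta^2}a^{1-\delta^2},\qquad a=\sqrt{\pi_+\pi_-}+\sqrt{(1-\pi_+)(1-\pi_-)} .
\]
Finally, $a^2\le1-(\pi_+-\pi_-)^2$ and $(1-\delta^2)/2\ge1/3$. Taking logarithms gives Eq.~(\ref{sign}). \eop

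\noindent{\em Proof of Theorem~\ref{t3}.} For $h\ne0$, the laws $P_{D_h}$ and $Q_h$ are the two laws $\Pi_\pm$ of Lemma~\ref{l2}, with
\[
v=D_h,\qquad\kappa=\frac{D_h+D}2,\qquad\delta=\frac{|D_h-D|}{D_h+D}\le|h|\sigma .
\]

(i) Fix $h\ne0$ and $x\in\mathbb R$. Put $S=S_{D(1+x\sigma)}$ and $K=K_N+\ln N+2$. The laws $\Pi_0$ and $P_{D_h}$ have the same one-time marginals, so Eq.~(\ref{tame}) and a union bound give $\Pi_0(|S|\ge e^K)\to0$. Equation~(\ref{three}) with $\beta=-\alpha=2\eta=2e^{-K}$ gives
\[
\Pi_0(|S|\le e^{-K})\le5^{\delta^2/2}\,P_{D_h}\big(|S|\le3e^{-K}\big)^{(1-\delta^2)/2}\longrightarrow0 .
\]
Also $\delta^2\ln(80K/\delta)\to0$. Thus Eq.~(\ref{sign}) shows that $P_{D_h}(\tau_N>x)-Q_h(\tau_N>x)\to0$ for every $x$.

If $\ell$ is continuous and eventually constant, the expectation of $\ell(|\tau_N-h|)$ is a constant plus the integral of these tail probabilities against a finite signed measure. By dominated convergence we may again replace $Q_h$ by $P_{D_h}$ in Eq.~(\ref{hlc}).

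(ii) Take $h=1/13$, so that $D_h=D+2e_N$ and $\delta^2\le1/(169\,d\ln N)$. Let $S=S_\theta=\sum_jf_j$ with $\theta=D+e_N$. We first replace $S$ by a sum with a controlled number of scales. All error terms below depend only on $N$ and $d$.

Put $M=N^{d+3}$, and let $z_1\le\dots\le z_{M-1}$ be the quantiles of orders $k/M$ of $f_j(X_{s_j})$ under $\gamma_v$. Let $\tilde f_j$ be the smallest of these that is at least $f_j$, or $z_{M-1}$ if there is none. For any fixed $c$, the events $f_j>c$ and $\tilde f_j>c$ differ with probability at most $1/M$. Indeed, they differ only when $f_j$ lies strictly between the two quantiles adjacent to $c$, where we set $z_0=-\infty$ and $z_M=\infty$.

Replace the $f_j$ by the $\tilde f_j$ one at a time. If $X_{s_j}$ were independent of the other observations, step $j$ would change the event $\{S>0\}$ with probability at most $1/M$. Under $\Pi_\pm$, neighbouring observations have squared correlation at most $(1-1/N)^{1/2}\le1-1/(2N)$. By the Markov property, each coordinate of $X_{s_j}$ then has conditional variance $v_j\ge v/(4N)$ given the other observations. The density of the true Gaussian law relative to the law with $X_{s_j}$ made independent has second moment $(v/v_j)^d\le(4N)^d$ under the latter. By the Cauchy--Schwarz inequality, the total probability of a change is at most
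\[
N(4N)^{d/2}M^{-1/2}=2^dN^{-1/2}.
\]

The rounded sum $\tilde S$ is a linear form in $n\le N^{d+4}$ indicator variables $\zeta_i$, each depending on one observation. We use the classical bound on the weights of a threshold function \cite{muroga}, whose proof is short. Consider the affine functions of $\zeta\in\{0,1\}^n$ that are $\ge1$ where this form is positive and $\le-1$ elsewhere. They make up a nonempty polyhedron containing no line, which therefore has a vertex. By Cramer's rule, a positive integer multiple of that vertex has integer coefficients bounded by $(n+1)!$ in absolute value.

We obtain a single-time sum $S'$ with $\{S'>0\}=\{\tilde S>0\}$ and $1\le|S'|\le(n+2)!$. Apply Eq.~(\ref{sign}) to $S'$ with $K=(n+2)^2$. The last term vanishes, and $\ln K\le(2d+8)\ln N+O(1)$. Hence
\[
\big|P_{D_h}(S>0)-Q_h(S>0)\big|\le\sqrt{\frac{3(2d+8)}{169\,d}}+o(1)\le\frac{\sqrt{30}}{13}+o(1).
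\]

On the other hand, taking the $Q_h$-expectation in Eq.~(\ref{gir}) gives $\KL(Q_h\|Q_0)\to h^2/2$. By Pinsker's inequality, $Q_h$ and $P_D$ differ by at most $1/26+o(1)$ on any event. Since $\sqrt{30}/13+1/26<1/2$, for large $N$ we have
\[
P_D(\hat D>\theta)+P_{D_h}(\hat D\le\theta)\ge\tfrac12 .
\]
This implies Eq.~(\ref{allfits}). \eop

It remains to see what a larger capacity can achieve. Fix $0<D_-<D_+$. Let $R_N(b)$ be the infimum of $\sup_{D_-\le D\le D_+}\E_D\{(\hat D-D)^2\}$ over all records of capacity at most $b$ and all Borel functions $\hat D$ of the record.

\begin{theorem}\label{t4}
There are constants $c,C>0$, depending only on $d$ and $D_\pm$, such that for all large $N$ and all $b$ with $2\ln\ln N\le b\le N$,
\begin{equation}\label{trade}
\frac c{\ln N+b}\le R_N(b)\le\frac C{\ln N+b}.
\end{equation}
\end{theorem}

\pf Put $r=1+[2d(L+b)]^{-1/2}$. For large $N$ we have $rD_-\le D_+$, and the right side of Eq.~(\ref{main}) is at most $(r-1)^2(d/4+dL/8+b/4)\le1/2$. The laws of $Y$ at $D_-$ and at $rD_-$ are then within $1/2$ in total variation. Under one of them, $\hat D$ errs by at least $(r-1)D_-/2$ with probability at least $1/4$. This gives the lower bound.

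For the upper bound with $b\le L$, apply the construction of Eq.~(\ref{wrap}) to $D_*$ and project the result onto $[D_-,D_+]$. For large $N$ its error is always at most $|D_*-D|+1/L$, so its mean square error is $O(1/L)$.

If $b>L$, let $m=\lfloor b\rfloor$ and let $B^{(1)}$ be the first coordinate of $\B$. Record the $m$ single-time sums
\[
S_i=\frac{B^{(1)}_{t_i}-B^{(1)}_{t_{i-1}}}{2\pi\sqrt{\Delta D_+}},\qquad i=1,\dots,m,
\]
with independent $V_i$ uniform on $[-1/4,1/4]$. The capacity is $m\ln2\le b$. The variables $\cos(2\pi Y_i)$ are independent and bounded, with mean $(2/\pi)e^{-D/D_+}$. This function of $D$ has a Lipschitz inverse on $[D_-,D_+]$. Project the sample mean onto its range and invert. The mean square error is $O(1/m)$. \eop

In summary, the weight $t^{-2}$ found in \cite{source} cannot be asymptotically improved by replacing the square with any other functions of single positions. Nor can it be improved by processing a record of capacity $o(\ln N)$. Convex fits share the logarithmic rate without exception, and tame ones share its constant. The rate improves only when the capacity is much larger than $\ln N$, and Eq.~(\ref{trade}) then interpolates up to the $1/N$ law of two-time methods \cite{berglund,mb}. Two constants remain undetermined: the best one for fits that are not tame, and the best one in Eq.~(\ref{trade}) when $b$ is at least of order $\ln N$.

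\begin{thebibliography}{99}
\bibitem{saxton} M. J. Saxton and K. Jacobson, Annu. Rev. Biophys. Biomol. Struct. {\bf 26}, 373 (1997).
\bibitem{berglund} A. J. Berglund, Phys. Rev. E {\bf 82}, 011917 (2010).
\bibitem{mb} X. Michalet and A. J. Berglund, Phys. Rev. E {\bf 85}, 061916 (2012).
\bibitem{source} D. Boyer, D. S. Dean, C. Mej\'{\i}a-Monasterio and G. Oshanin, {\em Optimal fits of diffusion constants from single time data points of Brownian trajectories}, arXiv:1211.1151.
\bibitem{jstat} D. Boyer, D. S. Dean, C. Mej\'{\i}a-Monasterio and G. Oshanin, {\em Distribution of the least-squares estimators of a single Brownian trajectory diffusion coefficient}, arXiv:1301.4374.
\bibitem{fbm} D. Boyer, D. S. Dean, C. Mej\'{\i}a-Monasterio and G. Oshanin, {\em On ergodic least-squares estimators of the generalized diffusion coefficient for fractional Brownian motion}, arXiv:1301.7638.
\bibitem{epj} D. Boyer, D. S. Dean, C. Mej\'{\i}a-Monasterio and G. Oshanin, {\em Optimal least-squares estimators of the diffusion constant from a single Brownian trajectory}, arXiv:1303.4273.
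\bibitem{ksw} M. Kessler, A. Schick and W. Wefelmeyer, {\em The information in the marginal law of a Markov chain}, Bernoulli {\bf 7}, 243 (2001).
\bibitem{smiga} J. A. Smiga, M. Radaelli, F. C. Binder and G. T. Landi, {\em Stochastic metrology and the empirical distribution}, arXiv:2305.16480.
\bibitem{odajima} H. Odajima and A. Dechant, {\em Measurement speed limit and Cram\'er-Rao bound for time-averaged estimators}, arXiv:2610.32252.
\bibitem{barnes} L. P. Barnes, Y. Han and A. \"Ozg\"ur, {\em Lower bounds for learning distributions under communication constraints via Fisher information}, J. Mach. Learn. Res. {\bf 21} (2020).
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz, {\em Communication complexity of estimating correlations}, Proc. 51st ACM Symposium on Theory of Computing (2019).
\bibitem{brs} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, {\em Distances between transition probabilities of diffusions and applications to nonlinear Fokker--Planck--Kolmogorov equations}, J. Funct. Anal. {\bf 271}, 1262 (2016).
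\bibitem{vdvw} A. W. van der Vaart and J. A. Wellner, {\em Weak Convergence and Empirical Processes} (Springer, New York, 1996), Theorem 3.11.5.
\bibitem{bahadur} R. R. Bahadur, {\em On the asymptotic efficiency of tests and estimates}, Sankhy\=a {\bf 22}, 229 (1960).
\bibitem{bryc} W. Bryc and A. Dembo, {\em Large deviations for quadratic functionals of Gaussian processes}, J. Theoret. Probab. {\bf 10}, 307 (1997).
\bibitem{bb} J. Bennett and N. Bez, {\em Closure properties of solutions to heat inequalities}, arXiv:0806.2086; {\em Generating monotone quantities for the heat equation}, arXiv:1509.01949.
\bibitem{muroga} S. Muroga, I. Toda and S. Takasu, {\em Theory of majority decision elements}, J. Franklin Inst. {\bf 271}, 376 (1961).
\end{thebibliography}

\end{document}
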